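# Separation of Approximation Rates for Metaplectic and Classical Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow metaplectic network multiplies each neuron by a fixed chirp. Such networks are known to approximate real-valued metaplectic Barron functions at the Monte Carlo rate, on bounded domains and in weighted norms on $\mathbb R^d$. We ask whether the chirp is needed. On bounded domains it is not, but on $\mathbb R^d$ it is. First, we show that for a nondegenerate chirp, real-valuedness forces the target to decay. We deduce that, for every Barron order $s>1$, metaplectic networks of width $N$ reach the error $o(N^{-1/2})$ in the unweighted supremum norm on $\mathbb R^d$. We then prove that, on the same class and for large $d$, sums of $N$ arbitrary ridge functions cannot do better than $N^{-Cs(\log d)/d}$. This exponent is optimal up to a factor of order $\log d$, and the separation persists in weighted norms. The hard targets are built from cut-and-project combs with a quadratic phase.

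**Keywords:** Approximation Rate, Metaplectic Barron Space, Ridge Function, Curse of Dimensionality

**2020 MSC:** 41A25, 41A30, 41A46, 42B35, 68T07.

## 1 Introduction

A new network architecture is usually justified by a class of functions that it approximates efficiently. To show an advantage over an older architecture, one also needs a lower bound for the older one on the same class.

For shallow networks, the basic positive result is Barron's rate $N^{-1/2}$ for functions whose Fourier transform has a finite first moment [4]. It has been extended to decaying activations [16] and improved by stratified sampling [10, 12]. On bounded domains, half a moment suffices [17], and up to a logarithm this remains true in the uniform norm [11]. On the whole space, van Nuland [18] proved uniform approximability of continuous functions vanishing at infinity, without a rate. Abdeljawad and Dittrich [2] obtained rates in norms with a decaying weight.

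Abdeljawad, Carioni and Cordero [1] replaced the Fourier transform by the metaplectic operator $\widehat S$ of a free symplectic matrix $S$ with upper blocks $A,B$. With $v_s(\xi)=(1+|\xi|)^s$ and $q(x)=\pi x\cdot B^{-1}Ax$, their norm and dictionary are
$$
\|f\|_{\mathscr B^S_s}=\|v_s\widehat Sf\|_{L^1},\qquad
\mathbb D_S=\{\sigma(w\cdot x-b)\cos(q(x)-\theta):\ w\in\mathbb R^d,\ b,\theta\in\mathbb R\}.
$$
For real-valued $f$ they prove that the set $\Sigma_N(\mathbb D_S)$ of $N$-term combinations achieves the rate $N^{-1/2}$ in Sobolev norms on bounded domains, and in weighted Sobolev norms on $\mathbb R^d$. For a nonzero activation with $|\sigma|\le Cv_{-\nu}$, the order-zero case of the second result is
$$
\inf_{f_N\in\Sigma_N(\mathbb D_S)}\|v_{-u}(f-f_N)\|_{L^p(\mathbb R^d)}\le CN^{-1/2}\|f\|_{\mathscr B^S_s},
\tag{1.1}
$$
where $2\le p<\infty$, $1<s\le\nu$ and $u>s+d/p$. Hu, Liu, Liu and Shen [9] later studied windowed chirped atoms in one dimension. They showed that matching the chirp to the target improves the constant in their upper bound. Neither work proves a lower bound for networks without a chirp.

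This leaves the question of whether classical networks attain the same rates for the same targets. The answer depends on the assumption that $f$ is real-valued. For classical Barron spaces this assumption is harmless. But $\mathscr B^S_s$ is in general not closed under complex conjugation, and a real-valued member satisfies two conditions: both $e^{iq}f$ and $e^{-iq}f$ are classical Barron functions. In particular, their product $f^2$ is a classical Barron function, so one might expect $f$ to be easy for classical networks. We show that it need not be.

### 1.1 Main contributions

Let $\mathcal E_s(\mathcal A;X)$ be the worst-case error of approximation from $\mathcal A$, in the norm of $X$, over real-valued $f$ with $\|f\|_{\mathscr B^S_s}\le1$. Let $\mathcal R_N$ be the set of sums of $N$ ridge functions with arbitrary profiles. It contains all classical shallow networks of width $N$, with no restriction on the weights.

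Suppose that $A$ is invertible and $s>1$. The main results, Theorems 5 and 11, give
$$
\mathcal E_s\big(\Sigma_N(\mathbb D_S);L^\infty(\mathbb R^d)\big)\le CN^{-1/2-\gamma},\qquad \gamma=\gamma(d,s)>0,
\tag{1.2}
$$
and, as soon as $\delta=(1+s)/d\le2^{-8}$,
$$
\mathcal E_s\big(\mathcal R_N;L^\infty(\mathbb R^d)\big)\ge cN^{-2\delta\log_2(1/\delta)}.
\tag{1.3}
$$
Thus classical shallow networks suffer from the curse of dimensionality on this class, and metaplectic networks do not. As in [1], this refers to the exponent, and constants may depend on $d$.

For Lipschitz activations, (1.2) removes the weight from (1.1), reaches $p=\infty$ and improves the exponent. It rests on a decomposition of $f$ into compactly supported pieces (Theorem 3). Without further assumptions, the invertibility of $A$ cannot be dropped, the threshold $s=1$ cannot be lowered, and $1/2$ is the best dimension-independent exponent (Proposition 7).

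The lower bound extends to the weighted norms of (1.1). For example, it holds with $\delta=(2s+4)/d$ when $p=d$ and $u=s+2$. A simpler construction gives a smaller gap between the exponents for every $p\ge2$ and in moderate dimensions (Proposition 9). In the other direction, classical networks attain the uniform exponent $s/(2d+2s+6)$ (Proposition 6). We do not know whether the factor $\log(1/\delta)$ in (1.3) is necessary.

The proofs use several earlier ideas. The upper bound uses a ridgelet representation [14], stratified sampling [10, 12], and the gain of half an order found in [11, 17]. The decay in Theorem 3 is related in spirit to uncertainty principles for metaplectic operators, such as [6]. The lower bound uses the observation of Eldan and Shamir [7], developed in [19], that the spectrum of a windowed ridge sum lies in a union of tubes. Those papers bound the width as $d\to\infty$, whereas we need the exponent in $N$ for fixed $d$, with targets that are Barron functions after multiplication by either of two opposite chirps.

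The construction of such targets is the main new step. It combines Meyer's cut-and-project sets [13] with the flat spectrum of quadratic phases on $(\mathbb Z/2\mathbb Z)^n$, familiar from bent functions [15]. Combs adapted to a chirp also appear as special solutions of the Schrödinger equation [3].

### 1.2 Outline of the paper

Section 2 fixes notation and recalls three classical tools. Section 3 describes real-valued metaplectic Barron functions. Section 4 proves the upper bounds and examines their hypotheses. Section 5 proves the lower bounds for ridge sums. The sampling and lattice estimates are in Appendix A.

## 2 Preliminaries

This section rewrites the objects of [1] in terms of the quadratic form $q$ and lists the standard results used later.

### 2.1 Barron norms and dictionaries

We write $\widehat h(\xi)=\int h(x)e^{-2\pi ix\cdot\xi}dx$, $\|h\|_{\mathscr B_s}=\|v_s\widehat h\|_1$ and $\|h\|_{L^p(v_{-u})}=\|v_{-u}h\|_p$. In any dimension, $\eta$ denotes a smooth even function with $0\le\eta\le1$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$.

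For $s\ge0$, the space $\mathscr B_s$ is a Banach algebra of continuous functions, and $\|h\|_\infty\le\|h\|_{\mathscr B_0}$. The definition gives
$$
\|e^{2\pi i\xi\cdot x}h\|_{\mathscr B_s}\le v_s(\xi)\|h\|_{\mathscr B_s},\qquad
\|h(a\,\cdot)\|_{\mathscr B_s}\le\max\{1,a\}^s\|h\|_{\mathscr B_s}\quad(a>0),
\tag{2.1}
$$
$$
\|h_1\otimes\dots\otimes h_d\|_{\mathscr B_s}\le C\sum_j\|h_j\|_{\mathscr B_s}\prod_{l\ne j}\|h_l\|_{\mathscr B_0}.
\tag{2.2}
$$
If $\Lambda\ge1$ and $k>s+d/2$ is an integer, then $v_s(\xi)\le\Lambda^sv_s(\xi/\Lambda)$ and the Cauchy–Schwarz inequality yield
$$
\|h\|_{\mathscr B_s}\le C\Lambda^{s+d/2}\max_{|\alpha|\le k}\Lambda^{-|\alpha|}\|\partial^\alpha h\|_2.
\tag{2.3}
$$

Throughout, $S$ is free, that is, $\det B\neq0$. The matrix $M=B^{-1}A$ is then symmetric, and $q(x)=\pi x\cdot Mx$. The integral formula for $\widehat S$ in [1, Section 2] shows that
$$
|\widehat Sf(\xi)|=|\det B|^{-1/2}\,|\widehat{e^{iq}f}(B^{-1}\xi)|,\qquad\text{so}\qquad
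\|f\|_{\mathscr B^S_s}\asymp\|e^{iq}f\|_{\mathscr B_s}.
\tag{2.4}
$$

The activation $\sigma$ is real-valued, nonzero and Lipschitz, with $|\sigma|\le Cv_{-\nu}$ for some $\nu>1$. An example is $\tanh(t+1)-\tanh t$, used in [1]. Put
$$
\mathcal N_N=\Big\{\sum_{j=1}^Na_j\sigma(w_j\cdot x-b_j):\ a_j\in\mathbb C\Big\},\qquad
e_N(h)=\inf_{G\in\mathcal N_N}\|h-G\|_{L^\infty(\mathbb R^d)},
$$
with $\mathcal N_0=\{0\}$. Then
$$
\Sigma_N(\mathbb D_S)=\{\operatorname{Re}(e^{-iq}G):\ G\in\mathcal N_N\}.
\tag{2.5}
$$
The set $\mathcal R_N$ consists of the sums $\sum_{j=1}^Ng_j(w_j\cdot x)$ with locally bounded Borel profiles $g_j:\mathbb R\to\mathbb C$.

An invertible linear change of variables preserves $\mathcal N_N$ and $\mathcal R_N$ and changes all our norms by bounded factors. We may therefore replace $q$ by any equivalent quadratic form.

### 2.2 Classical tools

*Bernstein's inequality* [5, Chapter 2]. Let $X_j$ be finitely many independent real random variables with $|X_j|\le K$ and total variance at most $V$. For $\ell>0$, with probability at least $1-2e^{-\ell}$,
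$$
\Big|\sum_j(X_j-\mathbb EX_j)\Big|\le2\sqrt{V\ell}+2K\ell.
$$

*Warren's theorem* [20]. A family of $K$ real polynomials of degree at most $D$ in $n\le K$ variables has at most $(4eDK/n)^n$ strict sign patterns.

*Poisson summation.* If $\Gamma\in\mathscr S(\mathbb R^n)$ and $\widehat\Gamma\ge0$, then for every $z\in\mathbb R^n$,
$$
\Big|\sum_{k\in\frac12\mathbb Z^n}\Gamma(z-k)\Big|\le\sum_{k\in\frac12\mathbb Z^n}\Gamma(k),\qquad
2^{-n}\sum_{k\in\frac12\mathbb Z^n}\Gamma(k)\ge\int\Gamma.
\tag{2.6}
$$
Given a unit vector $\omega\in\mathbb R^n$, let $y_\perp$ be the projection of $y$ onto $\omega^\perp$. For even $V\in\mathscr S(\omega^\perp)$, $g\in\mathscr S(\mathbb R)$, $\theta\in\mathbb R^n$ and $x\in\mathbb R$, Poisson summation at the point $x\omega$ gives
$$
\sum_{y\in\mathbb Z^n}e^{2\pi i\theta\cdot y}V(y_\perp)g(x-\omega\cdot y)
=\sum_{k\in\mathbb Z^n+\theta}\widehat V(k_\perp)\widehat g(\omega\cdot k)e^{2\pi ix\,\omega\cdot k}.
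\tag{2.7}
$$

## 3 Real-Valued Metaplectic Barron Functions

We first explain why the question only arises on unbounded domains.

**Remark 1.** The functions $\eta(\cdot/R)e^{\pm iq}$ belong to the algebra $\mathscr B_s$. By (2.4), the spaces $\mathscr B^S_s$ and $\mathscr B_s$ therefore have the same restrictions to any bounded set, with equivalent quotient norms. Consequently, the bounded-domain theorem of [1], applied with $q=0$, shows that classical networks attain the same rate on $\mathscr B_s^S$.

Globally, real-valuedness gives a family of inversion formulas with a free scale parameter. Let $\phi$ be the real even Schwartz function with $\widehat\phi=\eta$, and set
$$
K_\varrho(z)=\int_{\mathbb R^d}\phi(y)e^{-2iq(y)/\varrho^2}e^{2\pi iz\cdot y}\,dy,\qquad\varrho>0.
$$

**Lemma 2 (Inversion formula for real-valued functions).** *Let $f\in\mathscr B^S_0$ be real-valued and let $g=e^{iq}f$. For every $\varrho>0$ and $x\in\mathbb R^d$,*
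$$
f(x)=\operatorname{Re}\left(e^{-iq(x)}\int\Big[1-\eta\Big(\frac\xi\varrho\Big)+K_\varrho\Big(\frac{2Mx-\xi}\varrho\Big)\Big]e^{2\pi i\xi\cdot x}\,\widehat g(\xi)\,d\xi\right).
\tag{3.1}
$$
*Moreover, $|\partial^\alpha K_\varrho|\le C_\alpha$ on $\mathbb R^d$, and $|\partial^\alpha K_\varrho(z)|\le C_{\alpha,L}\varrho^{-2L}$ for $|z|>1$ and every $L\in\mathbb N$.*

*Proof.* Define
$$
T(x)=e^{-iq(x)}\int\varrho^d\phi(\varrho y)g(x-y)\,dy
=e^{-iq(x)}\int\eta(\xi/\varrho)e^{2\pi i\xi\cdot x}\widehat g(\xi)\,d\xi.
$$
Since $f$ is real, $\overline g=e^{-2iq}g$. Using $q(x-y)=q(x)-2\pi Mx\cdot y+q(y)$, we find
$$
\begin{aligned}
\overline{T(x)}&=e^{-iq(x)}\int\varrho^d\phi(\varrho y)e^{4\pi iMx\cdot y-2iq(y)}g(x-y)\,dy\\
&=e^{-iq(x)}\int K_\varrho\Big(\frac{2Mx-\xi}\varrho\Big)e^{2\pi i\xi\cdot x}\widehat g(\xi)\,d\xi.
\end{aligned}
$$
Formula (3.1) is now the identity $f=\operatorname{Re}(f-T+\overline T)$.

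The first bound on $K_\varrho$ follows by differentiating under the integral. For the second, subtract from $e^{-2iq(y)/\varrho^2}$ the first $L$ terms of the exponential series. These terms contribute derivatives of $\eta$ at $z$, which vanish for $|z|>1$. The remainder is at most $(2|q(y)|/\varrho^2)^L/L!$. ∎

**Theorem 3 (Decomposition into compactly supported pieces).** *Let $A$ be invertible and $s>0$. For every real-valued $f\in\mathscr B^S_s$ there are functions $h_j$, supported in the closed unit ball, such that*
$$
f(x)=\operatorname{Re}\Big(e^{-iq(x)}\sum_{j\ge0}h_j(2^{-j}x)\Big),\qquad
\|h_j\|_{\mathscr B_t}\le C2^{-j(s-2t)}\|f\|_{\mathscr B^S_s}\quad(0\le t\le s).
\tag{3.2}
$$
*In particular, $|f(x)|\le Cv_{-s}(x)\|f\|_{\mathscr B^S_s}$. The constants depend only on $d,s,S$.*

*Proof.* Put $\zeta_0=\eta$ and $\zeta_j=\eta-\eta(2\,\cdot)$ for $j\ge1$, so that $\sum_j\zeta_j(2^{-j}x)=1$. Let $\varepsilon=1/(4\|M^{-1}\|)$. For a given $j$, set $R=2^j$, $\varrho=\varepsilon R$ and
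$$
a_{j,\xi}(x)=\zeta_j(x)\Big[1-\eta\Big(\frac\xi\varrho\Big)+K_\varrho\Big(\frac{2Mx}\varepsilon-\frac\xi\varrho\Big)\Big],\qquad
h_j(x)=\int a_{j,\xi}(x)e^{2\pi iR\xi\cdot x}\widehat g(\xi)\,d\xi.
$$
By Lemma 2, $\operatorname{Re}(e^{-iq(x)}h_j(x/R))=\zeta_j(x/R)f(x)$. Summing over $j$ gives the representation.

The functions $a_{j,\xi}$ are supported in the unit ball, and their derivatives are bounded uniformly in $j$ and $\xi$. Hence $\|a_{j,\xi}\|_{\mathscr B_s}\le C$ by (2.3).

Suppose that $|\xi|\le\varrho/2$ and $j\ge1$. Then $\eta(\xi/\varrho)=1$. On the support of $\zeta_j$ we have $|x|\ge1/4$, hence $|Mx|\ge\varepsilon$, so the argument of $K_\varrho$ has length at least $3/2$. Lemma 2 and (2.3) give $\|a_{j,\xi}\|_{\mathscr B_s}\le CR^{-s}$. This bound also holds for $j=0$, where $R=1$. By (2.1),
$$
\|h_j\|_{\mathscr B_t}\le CR^{2t-s}\int_{|\xi|\le\varrho/2}|\widehat g|+CR^t\int_{|\xi|>\varrho/2}v_t|\widehat g|
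\le CR^{2t-s}\|g\|_{\mathscr B_s}.
$$
Finally, only indices with $2^j\ge|x|$ contribute to $f(x)$, so the case $t=0$ gives the decay. ∎

## 4 Convergence Rates in the Uniform Norm

Since $e_N$ is invariant under dilations, Theorem 3 reduces (1.2) to the approximation of functions supported in the unit ball. The error must still be controlled on all of $\mathbb R^d$, although a single neuron does not decay when $d\ge2$.

**Proposition 4.** *Let $t>1/2$. There are $\gamma=\gamma(d,t)\in(0,1/2)$ and $C=C(d,t,\sigma)$ such that every $h\in\mathscr B_t$ supported in the closed unit ball satisfies*
$$
e_N(h)\le C(1+N)^{-1/2-\gamma}\|h\|_{\mathscr B_t},\qquad N\ge0.
$$

*Proof.* Assume $\|h\|_{\mathscr B_t}=1$. The argument has three steps.

*Step 1: Ridgelet representation.* Fix an integer $L\ge d+t$. The function $z^L|z|^{-d}\widehat\sigma(z)$ is a nonzero tempered distribution, and $C_c^\infty$ is dense in $\mathscr S$. So there is $\kappa=\kappa_0^{(L)}$, with $\kappa_0\in C_c^\infty(\mathbb R)$, such that
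$$
\int_{\mathbb R}\widehat\kappa(z)\widehat\sigma(z)|z|^{-d}dz=1.
$$
Choose $a>0$ with $\operatorname{supp}\kappa\subset[-a,a]$, and define
$$
c(w,b)=\int h(y)\kappa(b-w\cdot y)\,dy=\int_{\mathbb R}\widehat\kappa(z)\widehat h(zw)e^{2\pi izb}\,dz.
$$
We have $\int\sigma(w\cdot x-b)e^{2\pi izb}db=\widehat\sigma(z)e^{2\pi izw\cdot x}$. Integrating in $b$, then $w$, then $z$, gives
$$
h(x)=\iint c(w,b)\sigma(w\cdot x-b)\,dw\,db.
\tag{4.1}
$$
Fubini's theorem applies because $\sigma$, $\widehat h$ and $|z|^{-d}\widehat\kappa$ are integrable.

*Step 2: Bounds on the coefficient.* The first formula for $c$ shows that $c(w,b)=0$ when $|b|>|w|+a$. The second gives
$$
|c(w,b)|\le P(w):=\int|\widehat\kappa(z)||\widehat h(zw)|\,dz.
$$
Since $h=\eta(\cdot/2)h$, we have $\|v_t\widehat h\|_\infty\le C$. Also $v_t(w)\le\max\{1,|z|^{-t}\}v_t(zw)$, and $\widehat\kappa(z)=O(|z|^{d+t})$ near zero. It follows that
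$$
\|v_tP\|_1+\|v_tP\|_\infty\le C.
$$

*Step 3: Sampling on dyadic shells.* For $l\ge0$, let $H_l$ be the part of (4.1) with $2^l\le1+|w|<2^{l+1}$. By Step 2, $H_l$ is $C2^{-lt}$ times a function of the form in Lemma 13, with $\lambda=(a+2)2^l$.

Choose $\varepsilon\in(0,1]$ with $(d+1)\varepsilon<t-1/2$, and put $\gamma=\varepsilon/(6d+6)$. In Lemma 13, use $\min\{1,X\}\le X^\varepsilon$ and $\log(2m\lambda)\le C(m\lambda)^\gamma$. For $n\ge12\lambda$, the choice $m=\lfloor n/(12\lambda)\rfloor$ gives
$$
e_n(H_l)\le C2^{-lt}\lambda^{d\varepsilon+\gamma}m^{-1/2-\gamma}
\le C2^{-l(t-1/2-(d+1)\varepsilon)}(1+n)^{-1/2-\gamma}.
$$
For $0\le n<12\lambda$, the last bound follows from $\|H_l\|_\infty\le C2^{-lt}$. Lemma 14 completes the proof. ∎

**Theorem 5 (Unweighted uniform approximation).** *Let $A$ be invertible and $s>1$. There are $\gamma=\gamma(d,s)>0$ and $C=C(d,s,S,\sigma)$ such that, for every real-valued $f\in\mathscr B^S_s$ and every $N\ge1$,*
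$$
\inf_{f_N\in\Sigma_N(\mathbb D_S)}\|f-f_N\|_{L^\infty(\mathbb R^d)}\le CN^{-1/2-\gamma}\|f\|_{\mathscr B^S_s}.
$$

*Proof.* Fix $1/2<t<s/2$. Theorem 3 and Proposition 4 give
$$
e_n\big(h_j(2^{-j}\cdot)\big)\le C2^{-j(s-2t)}(1+n)^{-1/2-\gamma}\|f\|_{\mathscr B^S_s}.
$$
Apply Lemma 14 to $\sum_jh_j(2^{-j}\cdot)$, multiply by $e^{-iq}$ and take real parts. By (2.5), the resulting approximant belongs to $\Sigma_N(\mathbb D_S)$. ∎

Classical networks also converge on this class, at a slower guaranteed rate.

**Proposition 6.** *If $A$ is invertible and $s\ge1$, then $\mathcal E_s(\mathcal N_N;L^\infty)\le CN^{-s/(2d+2s+6)}$.*

*Proof.* Let $f$ be real-valued with norm at most one, and let $g=e^{iq}f$. For $R\ge1$, put
$$
h(x)=\eta(x)f(Rx)=\eta(x)e^{-iR^2q(x)}g(Rx).
$$
Inequality (2.3) with $\Lambda=R^2$ gives $\|\eta e^{-iR^2q}\|_{\mathscr B_1}\le CR^{d+2}$. Hence $\|h\|_{\mathscr B_1}\le CR^{d+3}$. By Proposition 4 and the decay in Theorem 3,
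$$
e_N(f)\le CR^{d+3}N^{-1/2}+CR^{-s}.
$$
Take $R=N^{1/(2d+2s+6)}$. ∎

The next result shows the limits of Theorem 5.

**Proposition 7.** *Let $s\ge0$, and suppose that $\sigma$ is compactly supported and piecewise polynomial with finitely many pieces. Write $E_N=\mathcal E_s(\Sigma_N(\mathbb D_S);L^\infty)$ for $N\ge2$.*

1. *If $A$ is singular, then $E_N\ge c$.*
2. *If $M$ is invertible and indefinite, then $E_N\ge cN^{-s/2}$.*
3. *For every $S$, one has $E_N\ge c(N\log N)^{-1/2-s/(2d)}$.*

*Proof.* If $q$ vanishes on the $x_1$-axis, then an element of $\Sigma_N(\mathbb D_S)$ restricts there to a piecewise polynomial with at most $CN$ sign changes.

For (1), choose coordinates in which $q$ does not depend on $x_1$. For $R\ge1$, let
$$
f=\cos(2\pi x_1)\eta(x_1/R)\eta(x_2,\dots,x_d).
$$
Its norm is bounded uniformly in $R$. On the axis it takes the values $\pm1$ alternately at $R$ or more points. When $R$ is a large multiple of $N$, the error is therefore at least one.

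For (2), choose coordinates with $q=\pi x_1x_2+\widetilde q(x')$, where $x'=(x_3,\dots,x_d)$. Let
$$
f=\cos(2\pi Rx_1)\eta(x_1/R)\eta(Rx_2)\eta(x').
$$
Then $e^{iq}f=\cos(2\pi Rx_1)W(x_1/R,Rx_2,x')$ for a fixed $W\in C_c^\infty$, so $\|f\|_{\mathscr B^S_s}\le CR^s$. There are now at least $R^2$ alternations. Take $R^2$ to be a large multiple of $N$.

For (3), let $R$ be an integer, and let $x_k$ run through the $K=R^{2d}$ points of $R^{-1}\mathbb Z^d\cap[0,R)^d$. The functions $\sum_k\pm\eta(R(x-x_k))$ take all $2^K$ patterns of values $\pm1$ at these points. By (2.3) with $\Lambda=R$, their $\mathscr B_s^S$-norms are at most $CR^{s+d}$.

For one neuron, the polynomial pieces used at the points $x_k$ are determined by the position of $(w,b)$ relative to $CK$ hyperplanes. This gives at most $(CK)^{(d+1)N}$ possibilities for the network. For each possibility, the values $f_N(x_k)$ are polynomials of bounded degree in $(d+3)N$ real parameters. By Warren's theorem there are at most $(CK)^{(2d+4)N}$ strict sign patterns in total. This is less than $2^K$ for some $K\asymp N\log N$, so one of the targets has error at least one. ∎

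## 5 Lower Bounds for Sums of Ridge Functions

We first turn approximation by ridge sums into an inequality for test functions. We then apply it to Gaussian chirps and to combs. Let $r=\operatorname{rank}A$. By Sylvester's law of inertia we may assume
$$
q(x)=\frac\pi2\sum_{j=1}^r\epsilon_jx_j^2,\qquad\epsilon_j=\pm1.
$$
For complex-valued $F$, put $[F]_s=\|e^{iq}F\|_{\mathscr B_s}+\|e^{-iq}F\|_{\mathscr B_s}$. Both $\operatorname{Re}F$ and $\operatorname{Im}F$ have $\mathscr B^S_s$-norm at most $C[F]_s$. Approximating them separately shows that
$$
\mathcal E_s(\mathcal R_N;X)\ge c\,\frac{\operatorname{dist}_X(F,\mathcal R_{2N})}{[F]_s}.
\tag{5.1}
$$

### 5.1 A duality estimate

Fix an even $\varphi\in\mathscr S(\mathbb R)$ with $\varphi\ge0$, $0\le\widehat\varphi\le\widehat\varphi(0)=1$ and $\operatorname{supp}\widehat\varphi\subset[-1,1]$. One may take $\widehat\varphi$ to be a normalized convolution square of a nonnegative even bump. Set $\chi_R(x)=\prod_{j=1}^d\varphi(x_j/R)$.

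**Lemma 8.** *Let $d\ge2$, $2\le p\le\infty$, $u\ge0$ and $R\ge1$. Let $F\in L^\infty$, and let $\Psi\in\mathscr S$ satisfy $|\widehat\Psi(\xi)|\le\beta v_{-1}(\xi/R)$. If $G\in\mathcal R_N$ and $E=\|F-G\|_{L^p(v_{-u})}<\infty$, then*
$$
\Big|\int F\overline\Psi\chi_R\Big|\le CER^u\|\Psi\|_{p'}+C\beta\sqrt N\,R\,\big(\|F\|_\infty+ER^{u-d/p}\big),
\tag{5.2}
$$
*where $1/p+1/p'=1$ and $C=C(d,p,u)$.*

*Proof.* Hölder's inequality bounds $|\int(F-G)\overline\Psi\chi_R|$ by the first term. It also gives
$$
\|G\chi_R\|_2\le CR^{d/2}\big(\|F\|_\infty+ER^{u-d/p}\big).
\tag{5.3}
$$

Write $G=\sum_jg_j(w_j\cdot x)$, where we may assume $w_j\ne0$. Since $E<\infty$, the function $G$ is a tempered distribution. If $\xi_0\notin\bigcup_j\mathbb Rw_j$, choose $y_j\perp w_j$ with $y_j\cdot\xi_0\ne0$. The operator $\prod_j(y_j\cdot\nabla)$ annihilates $G$, and its symbol does not vanish at $\xi_0$. Hence $\widehat G$ is supported in $\bigcup_j\mathbb Rw_j$.

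It follows that $\widehat{G\chi_R}$ is supported in the $\sqrt d/R$-neighborhood $\mathcal T$ of these lines, and
$$
\int_{\mathcal T}|\widehat\Psi|^2\le C\beta^2NR^{-(d-1)}R.
$$
Plancherel's theorem, the Cauchy–Schwarz inequality and (5.3) bound $|\int G\chi_R\overline\Psi|$ by the second term of (5.2). ∎

**Proposition 9 (Separation in moderate dimensions).** *Let $A$ be invertible, $d\ge2$, $s,u\ge0$ and $2\le p\le\infty$. Then*
$$
\mathcal E_s\big(\mathcal R_N;L^p(v_{-u})\big)\ge cN^{-\alpha},\qquad
\alpha=\frac{\lceil d/2\rceil+s+u-d/p}{2(d-1)}.
$$

*Proof.* For $R\ge1$, let
$$
F(x)=\prod_{j=1}^d\exp\Big(-\frac{\pi x_j^2}{R^2}+\frac{i\pi}2(-1)^j\epsilon_jx_j^2\Big).
$$
The Fourier transform of $e^{-\pi zx^2}$ is $z^{-1/2}e^{-\pi\xi^2/z}$. If $\operatorname{Re}z=R^{-2}$ and $1/2\le|\operatorname{Im}z|\le1$, its modulus is at most $Ce^{-c\xi^2/R^2}$. In each of $e^{\pm iq}F$, at most $\lceil d/2\rceil$ factors retain a chirp. So (2.2) gives $[F]_s\le CR^{s+\lceil d/2\rceil}$.

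Apply Lemma 8 to $G\in\mathcal R_{2N}$ with $\Psi=F$ and $\beta=C$. Since $\|F\|_{p'}=CR^{d-d/p}$, we obtain
$$
cR^d\le CER^{d+u-d/p}+C\sqrt N\,R\,(1+ER^{u-d/p}).
$$
If $R^{d-1}$ is a sufficiently large multiple of $\sqrt N$, this forces $E\ge cR^{d/p-u}$. Now use (5.1). ∎

Here $\alpha<1/2$ exactly when $s+u-d/p<\lfloor d/2\rfloor-1$. For $s$ close to $1$, Theorem 5 therefore fails for classical networks in every dimension $d\ge6$. If also $u$ is close to $s+d/p$, then (1.1) fails for them for every $d\ge8$ and every $p$.

### 5.2 Cut-and-project combs

The exponent in Proposition 9 stays above $1/4$ in the norms of interest, because half of the chirp survives. To do better, we need a function that both opposite chirps almost completely demodulate.

The sequence $i^{|y|^2}$ on $\mathbb Z^n$ has this property. Multiplication by $e^{\pm i\pi|y|^2/2}$ turns it into a character, whereas its own spectrum consists of $2^n$ frequencies with coefficients of modulus $2^{-n/2}$. We transfer it to $\mathbb R$ by projecting the lattice points near a line $\mathbb R\omega$ onto that line. For these points, $|y|^2=(\omega\cdot y)^2+|y_\perp|^2$ relates the chirp in $n$ variables to the chirp in one variable. The auxiliary dimension $n$ will grow with $N$, while $d$ stays fixed.

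**Proposition 10.** *Let $0<\delta\le2^{-8}$. For every sufficiently large $n$, with $R=\delta^{-n}$, there are $h,\psi\in\mathscr S(\mathbb R)$ such that:*

- *(a) $\|e^{\pm i\pi x^2/2}h\|_{\mathscr B_t}\le C_t2^{\delta n}R^t$ for every $t\ge0$;*
- *(b) $\|\psi\|_1\le C$, $\|\widehat\psi\|_\infty\le C2^{-n/2}$ and $\operatorname{supp}\widehat\psi\subset[-2R,2R]$;*
- *(c) $\big|\int h(x)\overline{\psi(x)}\varphi(x/R)\,dx\big|\ge c2^{-\delta n}$.*

*All constants are independent of $n$.*

*Proof.* We construct the functions and then verify the three properties.

*Step 1: Construction.* Put $\rho=\delta^{1/4}\le1/4$ and $\tau=\rho^3$, so that $R=\rho^{-4n}$ and $\tau^2=\delta\rho^2$. By Lemma 16 there is a unit vector $\omega\in\mathbb R^n$ with
$$
\sum_{\substack{m\in\frac12\mathbb Z^n\setminus\{0\}\\|\omega\cdot m|\le3/R}}e^{-\pi\tau^2|m_\perp|^2/2}\le C(4/5)^n.
\tag{5.4}
$$
For $b\in\{\rho,\tau\}$, define
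$$
P_b(x)=\sum_{y\in\mathbb Z^n}i^{|y|^2}e^{-\pi|y_\perp|^2/b^2}\varphi\big(R(x-\omega\cdot y)\big),
$$
and set
$$
h(x)=\varphi(x/R)P_\rho(x),\qquad\psi(x)=\tau^{1-n}\varphi(x/R)P_\tau(x).
$$
For integers $j$ we have $i^{j^2}=\frac{1+i}2+\frac{1-i}2(-1)^j$. Hence
$$
i^{|y|^2}=\sum_{\theta\in\{0,1/2\}^n}c_\theta e^{2\pi i\theta\cdot y},\qquad|c_\theta|=2^{-n/2}.
$$
Extend $c_\theta$ to $\frac12\mathbb Z^n$ by $\mathbb Z^n$-periodicity. Formula (2.7) gives
$$
P_b(x)=\frac{b^{n-1}}R\sum_{k\in\frac12\mathbb Z^n}c_k\,e^{-\pi b^2|k_\perp|^2}\,\widehat\varphi\Big(\frac{\omega\cdot k}R\Big)e^{2\pi ix\,\omega\cdot k}.
\tag{5.5}
$$
This series converges absolutely and has frequencies in $[-R,R]$. Thus $h$ and $\psi$ are Schwartz functions with spectrum in $[-2R,2R]$.

*Step 2: The two Barron norms.* With $X=x/R$ and $U=R(x-\omega\cdot y)$, we have
$$
x^2=|y|^2-|y_\perp|^2+2XU-U^2/R^2.
$$
Moreover, $i^{|y|^2}e^{\pm i\pi|y|^2/2}=e^{2\pi i\theta_\pm\cdot y}$ on $\mathbb Z^n$, where $\theta_+=(\frac12,\dots,\frac12)$ and $\theta_-=0$. Therefore
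$$
e^{\pm i\pi x^2/2}h(x)=\sum_{y\in\mathbb Z^n}e^{2\pi i\theta_\pm\cdot y}e^{-\pi z|y_\perp|^2}\,W\big(x/R,\,R(x-\omega\cdot y)\big),
$$
where
$$
z=\rho^{-2}\pm\frac i2,\qquad W(X,U)=\varphi(X)\varphi(U)e^{\pm i\pi(XU-U^2/(2R^2))}.
$$
The functions $W$ form a bounded subset of $\mathscr S(\mathbb R^2)$ as $R\ge1$ varies. So do their Fourier transforms $\widetilde W(X,T)$ in the second variable. For each fixed $x$, (2.7) yields
$$
e^{\pm i\pi x^2/2}h(x)=\frac{z^{-(n-1)/2}}R\sum_{k\in\mathbb Z^n+\theta_\pm}e^{-\pi|k_\perp|^2/z}\,\widetilde W\Big(\frac xR,\frac{\omega\cdot k}R\Big)e^{2\pi ix\,\omega\cdot k}.
$$
By (2.1), the $\mathscr B_t$-norm of $x\mapsto\widetilde W(x/R,T)e^{2\pi iRTx}$ is at most $C_tR^tv_{-2}(T)$.

Put $a=\operatorname{Re}(1/z)=\rho^2/(1+\delta/4)$. Then $a|z|=(1+\delta/4)^{-1/2}$ and $a^2\le\delta$. Lemma 15 gives
$$
\|e^{\pm i\pi x^2/2}h\|_{\mathscr B_t}\le C_tR^t(1+\delta/4)^{(n-1)/4}e^{6\delta n/\pi^2}.
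$$
Since $\frac1{16}+\frac6{\pi^2}<\log2$, this proves (a).

*Step 3: The test function.* Let $\Gamma(k)=e^{-\pi\tau^2|k_\perp|^2}\widehat\varphi(R\,\omega\cdot k)$. Both $\Gamma$ and $\widehat\Gamma$ are nonnegative, and (5.4) gives $\sum_{k\in\frac12\mathbb Z^n}\Gamma(k)\le C$.

Replacing $i^{|y|^2}$ by $1$ in the definition of $P_\tau$ gives a majorant of $|P_\tau|$. Apply (2.7) to this majorant and integrate against $\varphi(x/R)$. This yields
$$
\|\psi\|_1\le\sum_{k\in\mathbb Z^n}\Gamma(k)\le C.
$$
From (5.5) and (2.6) we also get
$$
|\widehat\psi(\xi)|\le2^{-n/2}\sum_{k\in\frac12\mathbb Z^n}\Gamma(\xi\omega-k)\le C2^{-n/2}.
$$
This proves (b).

*Step 4: The correlation.* By (5.5), the integral in (c) equals
$$
\frac{\rho^{n-1}}R\sum_{k,k'\in\frac12\mathbb Z^n}c_k\overline{c_{k'}}\,
e^{-\pi\rho^2|k_\perp|^2-\pi\tau^2|k'_\perp|^2}\,
\widehat\varphi\Big(\frac{\omega\cdot k}R\Big)\widehat\varphi\Big(\frac{\omega\cdot k'}R\Big)\,
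\widehat{\varphi^3}\big(R\,\omega\cdot(k'-k)\big).
$$
The function $e^{-\pi(\rho^2+\tau^2)|k_\perp|^2}\widehat\varphi(\omega\cdot k/R)^2$ has a nonnegative Fourier transform. By the second inequality in (2.6), the terms with $k=k'$ contribute at least
$$
\widehat{\varphi^3}(0)\,\|\widehat\varphi\|_2^2\,\rho^{n-1}(\rho^2+\tau^2)^{-(n-1)/2}
=c(1+\delta)^{-(n-1)/2}\ge c2^{-\delta n}.
$$

For the other terms, write $k'=k+m$. Only those with $|\omega\cdot m|\le3/R$ can be nonzero, and $|k'_\perp|^2\ge\frac12|m_\perp|^2-|k_\perp|^2$. By (5.4), their total modulus is at most
$$
C(4/5)^n\,2^{-n}\,\frac{\rho^{n-1}}R\sum_{k\in\frac12\mathbb Z^n}e^{-\pi\rho^2(1-\delta)|k_\perp|^2}\,\widehat\varphi\Big(\frac{\omega\cdot k}R\Big).
$$
Apply Lemma 15 with $a=\rho^2(1-\delta)$ to each of the $2^n$ cosets of $\mathbb Z^n$. The last expression is at most
$$
C(4/5)^n(1-\delta)^{-n/2}e^{6\delta n/\pi^2}\le C(4/5)^ne^{2\delta n}=o(2^{-\delta n}).
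$$
This proves (c) for large $n$. ∎

### 5.3 The curse of dimensionality

In a tensor power of the comb, the gain $2^{-n/2}$ occurs once in each variable. The cost $R^s$ of the Barron weight is paid only once.

**Theorem 11 (Lower bound for arbitrary ridge sums).** *Let $S$ be free with $r=\operatorname{rank}A\ge1$. Let $s,u\ge0$ and $2\le p\le\infty$, and suppose that*
$$
\delta:=\frac{1+s+u}r+\frac1p\le2^{-8}.
$$
*Then there is $c=c(d,s,u,p,S)>0$ such that, for all $N\ge1$,*
$$
\mathcal E_s\big(\mathcal R_N;L^p(v_{-u})\big)\ge cN^{-2\delta\log_2(1/\delta)}.
$$

*Proof.* By monotonicity it suffices to consider large $N$. We first assume $r=d$.

*Step 1: Tensor powers.* Put $L=\log_2(1/\delta)$, so that $L\ge8$ and $\delta L\le1/32$. Let $n$ be the least integer with $2N\le2^{3nd/4}$. Since $\delta d\ge1$, the number $R=\delta^{-n}$ satisfies
$$
R\le R^{\delta d}=2^{\delta Lnd}\le2^{nd/32}.
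$$
Take $h,\psi$ from Proposition 10, and set $F=h^{\otimes d}$ and $\Psi=\psi^{\otimes d}$. By (a), (c) and (2.2),
$$
[F]_s\le C2^{\delta nd}R^s,\qquad\|F\|_\infty\le C2^{\delta nd},\qquad
\Big|\int F\overline\Psi\chi_R\Big|\ge c2^{-\delta nd}.
$$
By (b), Lemma 8 applies with $\beta=C2^{-nd/2}$. Also $\|\psi\|_1\le C$ and $\|\psi\|_\infty\le\|\widehat\psi\|_1\le CR$, so $\|\Psi\|_{p'}\le CR^{d/p}$.

*Step 2: The lower bound.* Let $G\in\mathcal R_{2N}$ have finite error $E=\|F-G\|_{L^p(v_{-u})}$. We have
$$
\beta\sqrt{2N}\,R\le C2^{nd(-1/2+3/8+1/32)}=C2^{-3nd/32}.
$$
Thus (5.2) becomes
$$
c2^{-\delta nd}\le CER^{u+d/p}+C2^{-(3/32-\delta)nd}.
$$
Since $2\delta<3/32$, the last term can be absorbed into the left side for large $n$. Hence $E\ge c2^{-\delta nd}R^{-u-d/p}$.

Now use (5.1), $s+u+d/p\le\delta d$ and $2^{nd}\le CN^{4/3}$ to obtain
$$
\mathcal E_s\big(\mathcal R_N;L^p(v_{-u})\big)\ge c2^{-\delta(2+L)nd}\ge cN^{-\frac43\delta(2+L)}\ge cN^{-2\delta L}.
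$$

*Step 3: General rank.* If $r<d$, write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$. Construct $F$ on $\mathbb R^r$ as above, and put $\widetilde F(x)=F(x')\eta(x'')$. Then $[\widetilde F]_s\le C[F]_s$.

For $|x''|\le1/2$, the slice $G(\cdot,x'')$ of any $G\in\mathcal R_{2N}$ is a sum of $2N$ ridge functions on $\mathbb R^r$, and $v_{-u}(x)\ge cv_{-u}(x')$. Fubini's theorem gives $\operatorname{dist}(\widetilde F,\mathcal R_{2N})\ge c\operatorname{dist}(F,\mathcal R_{2N})$. The conclusion follows from (5.1). ∎

The targets in this proof depend on $N$. The slow rate also occurs for single functions, and it is typical in the sense of Baire category.

**Corollary 12.** *In the setting of Theorem 11, assume that $p=\infty$ or $u>d/p$, and let $\alpha>2\delta\log_2(1/\delta)$. The functions satisfying*
$$
\limsup_{N\to\infty}N^\alpha\inf_{G\in\mathcal R_N}\|f-G\|_{L^p(v_{-u})}=\infty
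$$
*form a residual subset of the real Banach space of real-valued elements of $\mathscr B^S_s$.*

*Proof.* This space embeds continuously in $L^p(v_{-u})$. Hence the sets
$$
Z_k=\{f:\ \operatorname{dist}(f,\mathcal R_N)\le kN^{-\alpha}\text{ for all }N\ge1\}
$$
are closed. If one of them contained a ball, taking differences would give $\mathcal E_s(\mathcal R_{2N};L^p(v_{-u}))\le CN^{-\alpha}$, contrary to Theorem 11. So $\bigcup_kZ_k$ is meagre. ∎

Since $f^2=(e^{iq}f)(e^{-iq}f)\in\mathscr B_s$, each of these functions is a square root of a classical Barron function. This is reminiscent of the classical fact that the square root does not operate on the Fourier algebra [8].

## Appendix A. Additional Results

The first two lemmas are used in Section 4, and the last two in Proposition 10.

**Lemma 13 (Uniform sampling on the whole space).** *Let $\lambda\ge1$ and $Q=[-\lambda,\lambda]^{d+1}$. Suppose that $c$ is measurable and $|c(w,b)|\le P(w)$ on $Q$, where $\|P\|_1\le1$ and $\|P\|_\infty\le1$. Set*
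$$
H(x)=\iint_Qc(w,b)\sigma(w\cdot x-b)\,dw\,db.
$$
*Then $\|H\|_\infty\le\|\sigma\|_1$, and for all integers $m\ge1$ and $n\ge12m\lambda$,*
$$
e_n(H)\le C\,\frac{\log(2m\lambda)}{\sqrt m}\,\min\big\{1,\ \lambda^dm^{-1/(3d+3)}\big\},\qquad C=C(d,\sigma).
$$

*Proof.* The first claim follows by integrating in $b$. For the second, split $c$ into four nonnegative parts. It then suffices to treat $c\ge0$ with at most $3m\lambda$ neurons. Put $d\mu=c\,dw\,db$, so that $\mu(Q)\le2\lambda$.

*Step 1: Stratified sampling.* Divide $Q$ into $\lfloor m^{1/(d+1)}\rfloor^{d+1}\le m$ equal cubes $Q_j$, of side $\Delta\le4\lambda m^{-1/(d+1)}$. If $\mu_j=\mu(Q_j)>0$, draw $m_j=\lceil m\mu_j\rceil$ points $z_{j,l}$ with law $\mu|_{Q_j}/\mu_j$, all independently. There are at most $3m\lambda$ points.

For a bounded real Borel function $\Phi$ on $Q$, define
$$
\mathcal I(\Phi)=\sum_j\frac{\mu_j}{m_j}\sum_{l=1}^{m_j}\Phi(z_{j,l}),\qquad
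V(\Phi)=\sum_j\mu_j\operatorname{Var}\Phi(z_{j,1})\le\int\Phi^2d\mu.
$$
Since $\mu_j/m_j\le1/m$, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
$$
\Big|\mathcal I(\Phi)-\int\Phi\,d\mu\Big|\le2\sqrt{V(\Phi)\ell/m}+2\|\Phi\|_\infty\ell/m.
\tag{A.1}
$$
Let $\Phi_x(w,b)=\sigma(w\cdot x-b)$. The network will be $G(x)=\mathcal I(\Phi_x)$.

*Step 2: Variance bounds.* Integration in $b$ gives $V(\Phi_x)\le\|\sigma\|_2^2$. For $x\ne0$, integrating first in the component of $w$ parallel to $x$ gives
$$
\int|\Phi_x|\,d\mu\le C\lambda^d/|x|.
\tag{A.2}
$$
Together these show that $V(\Phi_x)\le C\lambda^dv_{-1}(x)$. Since $\sigma$ is Lipschitz, we also have $V(\Phi_x)\le C\lambda\Delta^2v_2(x)$. The geometric mean of the last two bounds, with weights $2/3$ and $1/3$, is at most $C\lambda^d\Delta^{2/3}$. Hence
$$
\sup_x\sqrt{V(\Phi_x)}\le C\min\{1,\lambda^dm^{-1/(3d+3)}\}.
\tag{A.3}
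$$

*Step 3: A large ball.* Put $\varepsilon=1/(m\lambda^d)$ and $T=4m\lambda/\varepsilon$. Take a $1/(m\lambda^2)$-net $X$ of the ball $|x|\le T$, and an $\varepsilon/(2\sqrt d\lambda)$-net $Y$ of the unit sphere. Both can be chosen with at most $(Cm\lambda)^C$ points. For $y\in Y$, let $J_y$ be the indicator of $\{|w\cdot y|\le\varepsilon\}$.

By a union bound, some sample satisfies (A.1) for all $\Phi_x$ with $x\in X$ and all $J_y$ with $y\in Y$, where $\ell=C\log(2m\lambda)$. Both $G$ and $H$ have Lipschitz constant at most $C\lambda^2$, so passing from $X$ to the ball costs $C/m$. Terms of size $\ell/m$ are within the claimed bound. With (A.3), this proves the estimate for $|x|\le T$.

*Step 4: The exterior of the ball.* Since $\int J_y\,d\mu\le C\lambda^d\varepsilon=C/m$, inequality (A.1) gives $\mathcal I(J_y)\le C\ell/m$.

For $|x|>T$, choose $y\in Y$ closest to $x/|x|$. If $J_y(w,b)=0$, then $|w\cdot x|\ge\varepsilon|x|/2\ge2m\lambda$, and so $|\Phi_x(w,b)|\le C/(m\lambda)$. Consequently,
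$$
|G(x)|\le C\,\mathcal I(J_y)+C\mu(Q)/(m\lambda)\le C\ell/m.
$$
By (A.2), also $|H(x)|\le C/m$. ∎

**Lemma 14 (Distribution of the width).** *Let $\beta>0$ and $0<\alpha\le1$. If $h=\sum_{l\ge0}h_l$ and $e_n(h_l)\le2^{-\beta l}(1+n)^{-\alpha}$ for all $l,n\ge0$, then $e_N(h)\le C_\beta(1+N)^{-\alpha}$.*

*Proof.* Put $p_l=(1-2^{-\beta/2})2^{-\beta l/2}$ and $n_l=\lfloor p_lN\rfloor$. Then $\sum_ln_l\le N$ and $1+n_l\ge p_l(1+N)/2$. Therefore
$$
e_N(h)\le\sum_le_{n_l}(h_l)\le C_\beta(1+N)^{-\alpha}\sum_l2^{-\beta l/2}.\qquad∎
$$

**Lemma 15 (Gaussian lattice sums).** *Let $0<a\le1$ and $R\ge a^{-1/2}$. For every unit vector $\omega\in\mathbb R^n$ and every $\theta\in\mathbb R^n$,*
$$
\frac{a^{(n-1)/2}}R\sum_{k\in\mathbb Z^n+\theta}e^{-\pi a|k_\perp|^2}v_{-2}\Big(\frac{\omega\cdot k}R\Big)\le Ce^{6a^2n/\pi^2},
$$
*where $C$ is an absolute constant.*

*Proof.* First replace $v_{-2}(T)$ by $e^{-\pi T^2}$. By (2.7) at $x=0$, the left side is then at most
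$$
\sum_{y\in\mathbb Z^n}e^{-\pi|y_\perp|^2/a-\pi R^2(\omega\cdot y)^2}
\le\sum_{y\in\mathbb Z^n}e^{-\pi|y|^2/a}\le(1+3e^{-\pi/a})^n\le e^{6a^2n/\pi^2}.
$$
The last step uses $e^{-x}\le2/x^2$. Replacing $\theta$ by $\theta-jR\omega$ gives the same bound for $e^{-\pi(T-j)^2}$, for each $j\in\mathbb Z$. The lemma follows from $v_{-2}(T)\le C\sum_jv_{-2}(j)e^{-\pi(T-j)^2}$. ∎

**Lemma 16 (Choice of the direction).** *Let $0<\rho\le1/4$, $\tau=\rho^3$, $n\ge3$ and $R=\rho^{-4n}$. Some unit vector $\omega\in\mathbb R^n$ satisfies (5.4) with an absolute constant.*

*Proof.* Choose $\omega$ uniformly on the sphere. For $m\ne0$, the random variable $\omega\cdot m/|m|$ has density at most $\sqrt n$. Nonzero points of $\frac12\mathbb Z^n$ have length at least $1/2$, so
$$
\mathbb P(|\omega\cdot m|\le3/R)\le12\sqrt n/R.
$$
On this event, $|m_\perp|^2\ge|m|^2-1$. The expectation of the sum in (5.4) is therefore at most
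$$
\frac{C\sqrt n}R\Big(\sum_{j\in\mathbb Z}e^{-\pi\tau^2j^2/8}\Big)^n
\le\frac{C\sqrt n}R\Big(1+\frac{\sqrt8}\tau\Big)^n
\le C\sqrt n\,(3\rho)^n\le C(4/5)^n.\qquad∎
$$
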